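# Two Energy Gaps and a Nonconvex Decodable Region for Nonbinary SC-LDPC Ensembles With Degrees at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spatially coupled low-density parity-check (SC-LDPC) ensembles with edge labels in GL$(2^m)$, $m\ge2$, with positive design rate, and with bounded node degrees that are all at least three. We ask whether such an ensemble, if it decodes two erasure channels, also decodes their mixtures. Here decoding refers to density evolution (DE) for long chains and sufficiently wide coupling. The answer is negative for every such ensemble: some binary erasure channel (BEC) and some symbol erasure channel are both decodable, while a mixture of the two is not. We also show that, on a BEC with erasure probability in $(0,1)$, no nontrivial DE fixed point is a local minimum of the potential function. As a result, the two energy gaps used in the literature always define different thresholds for these ensembles, and only the gap taken over fixed points gives the threshold of the coupled system. For an explicit sequence of rate-$1/2$ ensembles with growing degrees and $m$, one threshold tends to $0$ and the other to $1/2$. The same sequence violates the nonbinary analogue of the replica-symmetric lower bound on conditional entropy.

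## I. Introduction

Spatial coupling originates in the convolutional LDPC codes of [1]. Its effect on belief propagation (BP) was explained in [2]: the BP threshold of a long coupled chain rises to a value that can be computed from the uncoupled ensemble.

The usual way to compute this value is through a potential function [3], [4]. One takes the infimum of the potential over all densities outside the basin of attraction of the error-free fixed point. This infimum is called the energy gap, and the threshold is the channel parameter at which it changes sign.

For binary ensembles on symmetric channels, the potential is affine in the channel and attains its minimum at a DE fixed point [4]. The channels for which no fixed point has negative potential therefore form a convex set. The potential is also the negative of the replica-symmetric (RS) functional. Under a convexity condition that covers even check degrees, this functional bounds the conditional entropy from below at every trial density [5].

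For nonbinary ensembles over the general linear group, DE on the BEC tracks the dimension of a subspace [6]. Threshold saturation was observed numerically in [7], together with a gain over binary codes. Andriyanova and Graell i Amat [8] proved that, if a potential function exists, decoding succeeds below the threshold given by the basin-based gap. Zhang *et al.* [9] constructed the potential for all degree distributions from a duality rule for entropy. On numerical grounds they also changed the energy gap, minimizing over the nontrivial fixed points only, and they stated both saturation and its converse for the resulting threshold. Lyu and He [10] have since proved saturation to a fixed-point threshold for regular ensembles over $\mathbb F_q$ on symmetric channels.

To our knowledge, it has not been asked whether the change made in [9] alters the threshold, or whether the convexity of the binary theory survives. We answer both questions for $m\ge2$, positive design rate, and bounded degrees that are all at least three. There are three contributions.

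- The set of decodable channels is never convex (Theorem 2). A step in the proof is that the potential threshold on the BEC strictly exceeds that of the binary ensemble with the same degrees (Theorem 1).
- The two gaps never define the same threshold (Theorem 3). At the fixed point that determines the potential threshold, the Hessian of the potential has exactly $\lfloor m/2\rfloor$ negative eigenvalues. Hence the achievability theorem of [8] is not tight, and the change made in [9] is necessary. No other potential in the class of [8] avoids this (Appendix A).
- The discrepancy can be almost the whole range up to the Shannon limit. For explicit rate-$1/2$ ensembles with large degrees and large $m$, the two thresholds approach $0$ and $1/2$, and the RS lower bound is false (Theorem 4).

Related failures of convexity, and of a candidate variational formula, are known in other inference problems [11], [12].

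Section II fixes the model. Section III studies the bilinear form behind the duality rule. Section IV compares the energy gaps of different channels and ends with the four theorems. Section V concludes.

### A. Notations

We write $\mathbb F=\mathrm{GF}(2)$, and $\genfrac{[}{]}{0pt}{1}{m}{k}$ for the number of $k$-dimensional subspaces of $\mathbb F^m$. For $S\subseteq\{1,\dots,m\}$, $\mathbb F^S$ is the subspace of vectors supported on $S$. The coupling length is $N$ and the coupling width is $w$. The *index* of a real symmetric bilinear form is its number of negative eigenvalues.

## II. Preliminaries

### A. The Ensembles

In LDPC$(\lambda,\rho,m)$, each variable node (VN) carries a symbol in $\mathbb F^m$. Each edge carries an independent uniform invertible $m\times m$ binary matrix. Each check node (CN) requires the labelled symbols to sum to zero. The degree distributions are $\lambda,\rho$ from the edge perspective and $L,R$ from the node perspective. The coupled ensemble SC-LDPC$(\lambda,\rho,N,w,m)$ is that of [9], and we use it only through its DE recursion (7).

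**Standing assumption.** The degree distributions are polynomials, all VN and CN degrees are at least three, and the design rate $1-L'(1)/R'(1)$ is positive. We allow $m=1$ unless stated otherwise.

### B. Densities and Erasure Channels

A *density* is a probability vector $a=(a_0,\dots,a_m)$. The set of densities is $\mathcal X$, and $\Delta_k$ is the point mass at $k$. A density has *full support* if all its entries are positive. We associate with $a$ a random subspace of $\mathbb F^m$ that has dimension $k$ with probability $a_k$ and is uniform given its dimension.

The densities of the intersection and of the sum of two independent subspaces are $a\boxdot b$ and $a\boxtimes b$. Both products are commutative and associative, and we extend them bilinearly to $\mathbb R^{m+1}$. When applied to densities, $\lambda,\lambda',L$ are evaluated with $\boxdot$, and $\rho,\rho',R$ with $\boxtimes$.

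The entropy is $H(a)=\sum_k ka_k$. The duality rule of [9] is the dimension formula for subspaces, averaged:
$$H(a\boxdot b)+H(a\boxtimes b)=H(a)+H(b),\qquad a,b\in\mathcal X. \tag{1}$$

A density $c$ also describes the channel that erases $k$ bits of a symbol with probability $c_k$. The BEC and the symbol erasure channel are
$$[c_\epsilon]_k=\binom mk\epsilon^k(1-\epsilon)^{m-k},\qquad s_p=(1-p)\Delta_0+p\Delta_m .$$
The mixture $(1-t)c+tc'$ sends each symbol, independently, through $c'$ with probability $t$ and through $c$ otherwise.

## III. The Entropy Form and Its Signature

### A. Positivity

**Definition 1.** Let $\mathcal D$ be the space of vectors in $\mathbb R^{m+1}$ whose entries sum to zero. It has the basis $e_i=\Delta_i-\Delta_{i-1}$, $1\le i\le m$. The *coordinates* of $\delta\in\mathcal D$ in this basis are the tail sums $\sum_{k\ge i}\delta_k$, and $\|\delta\|$ is the sum of their absolute values. We write $\delta\succeq0$ if all coordinates are nonnegative, and $a\succeq b$ if $a-b\succeq0$. The *entropy form* is
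$$\langle a,b\rangle=H(a\boxdot b).$$

The order is that of [8], [9]. Note that $\langle\Delta_0,a\rangle=0$ and $\langle\Delta_m,a\rangle=H(a)$. For $a\in\mathcal X$ and $\delta,\delta'\in\mathcal D$, rule (1) gives
$$\langle a,\delta\rangle=H(\delta)-H(a\boxtimes\delta),\qquad \langle\delta,\delta'\rangle=-H(\delta\boxtimes\delta'). \tag{2}$$

The first lemma puts the monotonicity properties of [8], [9] in the matrix form that we need.

**Lemma 1.** *Let $z\in\mathcal X$.*

1. *The maps $\delta\mapsto z\boxdot\delta$ and $\delta\mapsto z\boxtimes\delta$ on $\mathcal D$ have nonnegative matrices, which are upper and lower triangular respectively. If $z$ has full support, then in each matrix all entries of the triangle are positive and the diagonal entries are distinct.*
2. *Both maps are self-adjoint for the entropy form.*
3. *We have $\langle e_i,e_j\rangle>0$ for all $i,j$.*

*Proof.* Fix a complete flag $S_0\subset\dots\subset S_m$, and let $Z$ have density $z$. The $k$-th coordinate of $z\boxdot e_i$ is
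$$\Pr\{\dim(Z\cap S_{i-1})=k-1,\ \dim(Z\cap S_i)=k\}.$$
The event is impossible for $k>i$. For $k\le i$ it occurs when $Z$ is spanned by $S_{k-1}$ and a vector of $S_i\setminus S_{i-1}$.

For $z\boxtimes e_i$, replace the intersections by sums. The event is then impossible for $k<i$. For $k\ge i$ it occurs when $Z$ is a complement of $S_i$ in $S_k$. The diagonal entries are $\Pr\{Z\supseteq S_i\}$ and $\Pr\{Z\subseteq S_{i-1}\}$, which are strictly monotone in $i$ under full support. This proves Claim 1.

Claim 2 follows from associativity and (2).

For Claim 3, take two independent uniform flags $(S_i)$ and $(S'_j)$. Then
$$\langle e_i,e_j\rangle=\mathbb E\dim\frac{S_i\cap S'_j}{(S_{i-1}\cap S'_j)+(S_i\cap S'_{j-1})}.$$
The quotient is nonzero when the flags come from two orderings of one basis in which the $i$-th vector of the first is the $j$-th vector of the second. ∎

In particular, both products preserve $\succeq$, and $\langle\delta,\delta'\rangle\ge0$ whenever $\delta,\delta'\succeq0$.

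### B. The Signature

For binary symmetric channels the analogous form is positive definite [4, Prop. 8]. The present form has a similar moment expansion, but its coefficients alternate in sign.

**Lemma 2.** *If $z\in\mathcal X$ and $z_0>0$, the form $\langle\delta,z\boxtimes\delta'\rangle$ on $\mathcal D$ is nondegenerate and has index $\lfloor m/2\rfloor$.*

*Proof.* Let $\phi_k(a)$ be the probability that a subspace with density $a$ lies in a fixed subspace of codimension $k$. Extend $\phi_k$ linearly. Then
$$\phi_k(a\boxtimes b)=\phi_k(a)\phi_k(b),\qquad \phi_k(\Delta_i)=\genfrac{[}{]}{0pt}{0}{m-i}{k}\Big/\genfrac{[}{]}{0pt}{0}{m}{k}.$$
The array $\phi_k(\Delta_i)$ is nonzero exactly when $k\le m-i$, and $\phi_0$ is the total mass. So $\phi_1,\dots,\phi_m$ form a coordinate system on $\mathcal D$.

Counting linear maps $\mathbb F^j\to\mathbb F^n$ by their kernels gives
$$\zeta^j=\sum_k\genfrac{[}{]}{0pt}{0}{j}{k}\prod_{l=0}^{k-1}(\zeta-2^l)$$
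for every $\zeta=2^n$, and hence identically in $\zeta$. Differentiating at $\zeta=1$ yields
$$j=\sum_{k\ge1}\gamma_k\genfrac{[}{]}{0pt}{0}{j}{k},\qquad \gamma_k=\prod_{l=1}^{k-1}(1-2^l).$$
Apply this with $j$ equal to the codimension, and use (2):
$$\langle\delta,z\boxtimes\delta'\rangle=\sum_{k=1}^m\gamma_k\genfrac{[}{]}{0pt}{0}{m}{k}\phi_k(z)\,\phi_k(\delta)\,\phi_k(\delta').$$
Here $\phi_k(z)\ge z_0>0$, and $\gamma_k$ has sign $(-1)^{k-1}$. ∎

**Lemma 3.** *For $a,b\in\mathcal X$ we have $\langle a,b\rangle\le H(a)H(b)/m$. Equality holds if $a=s_p$. The inequality is strict if $m\ge2$ and both densities have full support.*

*Proof.* Let $I(V)$ be the lexicographically first information set of a subspace $V$. Restriction to $I(V)$ is injective on $V$, so
$$\dim(V\cap\mathbb F^S)\le|I(V)\cap S|. \tag{3}$$
Average over uniform $V$ of dimension $j$ and independent uniform $S$ of size $i$. This gives $\langle\Delta_i,\Delta_j\rangle\le ij/m$, with equality for $i\in\{0,m\}$.

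Let $0<i,j<m$, and let $\mathbf u_1,\dots,\mathbf u_m$ be the standard basis. Then (3) is strict for $S=\{1,\dots,i\}$ and $V=\operatorname{span}(\mathbf u_1+\mathbf u_m,\mathbf u_2,\dots,\mathbf u_j)$. Bilinearity completes the proof. ∎

## IV. Energy Gaps and Decodable Channels

### A. LDPC$(\lambda,\rho,m)$

**Definition 2.** For a channel $c\in\mathcal X$, the DE map is $T_c(x)=c\boxdot\lambda(\rho(x))$. A fixed point other than $\Delta_0$ is *nontrivial*. The potential is
$$U(x,c)=\langle x,\rho(x)\rangle-F(x)-G_c(\rho(x)),$$
where
$$F(x)=H(x)-\frac{H(R(x))}{R'(1)},\qquad G_c(y)=\frac{\langle c,L(y)\rangle}{L'(1)}.$$

By (1), $L'(1)U(x,c_\epsilon)$ is the potential $U_{\rm s}(x,\epsilon)$ of [9]. Since $G_c$ is linear in $c$, we also write $G_\delta$ for $\delta\in\mathcal D$. By (2), the derivatives in a direction $\delta\in\mathcal D$ are
$$\mathrm dF(x)[\delta]=\langle\rho(x),\delta\rangle,\qquad \mathrm dG_c(y)[\delta]=\langle c\boxdot\lambda(y),\delta\rangle, \tag{4}$$
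and therefore
$$\mathrm d_xU(x,c)[\delta]=\langle x-T_c(x),\ \rho'(x)\boxtimes\delta\rangle. \tag{5}$$

**Definition 3.** The *fixed-point gap* [9] and the *basin gap* [3], [4], [8] are
$$\Delta E(c)=\inf\{U(x,c):T_c(x)=x\ne\Delta_0\},$$
$$\Delta E^{\rm bas}(c)=\inf\{U(x,c):T_c^{\,l}(x)\not\to\Delta_0\text{ as }l\to\infty\},$$
with $\inf\emptyset=+\infty$. Their thresholds on the BEC are
$$\epsilon^{\rm pot}_m=\sup\{\epsilon:\Delta E(c_\epsilon)>0\},\qquad \epsilon^{\rm bas}_m=\sup\{\epsilon:\Delta E^{\rm bas}(c_\epsilon)>0\}.$$
We abbreviate the binary threshold $\epsilon_1^{\rm pot}$ to $\epsilon_1$.

**Lemma 4.** *There are $r\in(0,m)$ and $\eta>0$, independent of $c$, such that every nontrivial fixed point has $H(x)>r$, and $U(x,c)\ge\eta$ whenever $H(x)=r$.*

*Proof.* Let $h=H(x)=\|x-\Delta_0\|$. All estimates below are uniform in $c$. We have $\rho(x)-\Delta_0=O(h)$. A VN sends a nonzero subspace only if at least two independent incoming subspaces are nonzero, so $T_c(x)-\Delta_0=O(h^2)$. This excludes nontrivial fixed points with small $h$.

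Next, $\rho'(x)=\rho'(1)\Delta_0+O(h)$ and $U(\Delta_0,c)=0$. Integrating (5) from $\Delta_0$ to $x$ gives
$$U(x,c)=\tfrac12\rho'(1)\langle x,x\rangle+O(h^3).$$
Finally, $\langle x,x\rangle\ge h^2\min_{i,j}\langle e_i,e_j\rangle$, and the minimum is positive by Lemma 1. ∎

It follows that the pairs $(x,c)$ with $x$ a nontrivial fixed point of $T_c$ form a compact set. In particular, $\Delta E(c)$ is attained when it is finite. We work with the truncated gap
$$E(c)=\min\{\Delta E(c),\eta\},$$
which has the same sign as $\Delta E(c)$.

The next lemma refines [9, Lemma 6] by following the potential between successive iterates.

**Lemma 5.** *Suppose that $T_c(x)\preceq x$ or $T_c(x)\succeq x$. Then the iterates of $x$ converge monotonically to a fixed point $x^\infty$ with $U(x^\infty,c)\le U(x,c)$. If $H(x)\ge r$ and $U(x,c)<\eta$, then $x^\infty$ is nontrivial. Consequently, $H(x)\ge r$ implies $E(c)\le U(x,c)$.*

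*Proof.* The iterates $x^{(l)}$ are monotone by Lemma 1, so they converge to a fixed point. Join them by line segments.

In the decreasing case, a point $z$ on the segment from $x^{(l)}$ to $x^{(l+1)}$ satisfies $T_c(z)\preceq x^{(l+1)}\preceq z$. The direction of motion is $\preceq0$, so (5) is nonpositive. In the increasing case both signs are reversed, and (5) is again nonpositive.

Thus $U$ does not increase along the path. If the path starts with $H\ge r$ and ends at $\Delta_0$, it meets the set $H=r$, and Lemma 4 forces $U(x,c)\ge\eta$. ∎

**Lemma 6.** *If $c$ has full support and $x$ is a nontrivial fixed point, then $x$, $y=\rho(x)$, $L(y)$, $\rho'(x)$ and $c\boxdot\lambda'(y)$ have only positive entries.*

*Proof.* Let $k\ge1$ be the largest dimension with $x_k>0$, and put $k'=\min(2k,m)$. A CN adds at least two subspaces, so $y_{k'}>0$. With positive probability, the channel erases the whole symbol and all inputs of a VN equal one subspace of dimension $k'$. Hence $x_{k'}>0$, which forces $k=m$.

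Now $y_m>0$, so $x$ and $c\boxdot\lambda'(y)$ are entrywise at least a positive multiple of $c$. Since $x_0>0$, both $y$ and $\rho'(x)$ are at least a positive multiple of $x$. Since $y_m>0$, $L(y)$ is at least a positive multiple of $y$. ∎

**Lemma 7.** *The function $E$ has the following properties.*

1. *It is Lipschitz on $\mathcal X$.*
2. *It is nonincreasing for $\succeq$. If $E(c)<\eta$ and all coordinates of $c'-c$ are positive, then $E(c')<E(c)$.*
3. *Suppose that $E$ is differentiable at an interior point $c$. If $E(c)=\eta$, the derivative is zero. Otherwise $\mathrm dE(c)[\delta]=-G_\delta(\rho(x))$ for all $\delta\in\mathcal D$, where $x$ is any fixed point attaining $\Delta E(c)$.*

*Proof.* Let $c,c'$ be comparable, let $E(c)<\eta$, and let $x$ attain $\Delta E(c)$. Then $T_{c'}(x)$ is comparable with $x$, so Lemma 5 gives
$$E(c')\le U(x,c')=E(c)-G_{c'-c}(\rho(x)). \tag{6}$$
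Since $L(\rho(x))\ne\Delta_0$, Claim 2 follows from Lemma 1.

For every density $z$ we have $0\le\langle e_i,z\rangle\le1$, so $|G_\delta|\le\|\delta\|$. By (6) and symmetry, $|E(c')-E(c)|\le\|c'-c\|$ for all comparable pairs. For a general pair, pass through the density whose tail sums are the maxima of those of $c$ and $c'$. This proves Claim 1.

In the first case of Claim 3, $c$ maximizes $E$. In the second, apply (6) with $c'=c\pm te_i$ and let $t\downarrow0$. This gives the formula for $\delta=e_i$, and linearity gives it for all $\delta$. ∎

At $\epsilon=0$ we have $E(c_\epsilon)=\eta$. At $\epsilon=1$ the fixed point $\Delta_m$ has potential $m/R'(1)-m/L'(1)<0$. By Lemma 7, $\epsilon_m^{\rm pot}$ lies in $(0,1)$ and is the unique zero of $\epsilon\mapsto E(c_\epsilon)$.

Claim 3 also lets us compare channels that are not ordered.

**Lemma 8.** *Let $c\in\mathcal X$ and $p=H(c)/m$. Then $E(c)\ge E(s_p)$. The inequality is strict if $m\ge2$, $c$ has full support, and $E(c)<\eta$.*

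*Proof.* Fix $\delta=s_p-c$. By Lemma 3, every $y\in\mathcal X$ satisfies
$$L'(1)G_\delta(y)=pH(L(y))-\langle c,L(y)\rangle\ge0.$$
By Lemma 7 and Rademacher's theorem, $E$ is differentiable almost everywhere in $\mathcal X$, with $\mathrm dE[\delta]\le0$. By Fubini's theorem, $E$ is nonincreasing along almost every line in direction $\delta$. By continuity, it is nonincreasing along every segment of $\mathcal X$ in that direction, including the one from $c$ to $s_p$.

For strictness, take a compact neighborhood of $c$ that consists of full-support channels with $E<\eta$. The nontrivial fixed points $x$ of these channels form a compact set. On this set $G_\delta(\rho(x))$ is positive by Lemmas 3 and 6, so it is at least some $\kappa>0$. The same argument then shows that $E$ decreases at rate at least $\kappa$ on an initial part of the segment. ∎

### B. SC-LDPC$(\lambda,\rho,N,w,m)$

**Definition 4.** Put $c^{[i]}=c$ for $0\le i<N$ and $c^{[i]}=\Delta_0$ otherwise. One step of coupled DE maps the profile $(x_i)$ to $(x_i^+)$, where
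$$y_i=\rho(x_i),\quad \bar y_i=\frac1w\sum_{j=0}^{w-1}y_{i+j},\quad v_i=c^{[i]}\boxdot\lambda(\bar y_i),\quad x_i^+=\frac1w\sum_{j=0}^{w-1}v_{i-j}. \tag{7}$$
Subscripts in this subsection denote positions. DE *succeeds* if the iterates of the constant profile $\Delta_m$ converge to $\Delta_0$ at every position. The channel $c$ is *decodable* if, for some $w$, DE succeeds for all $N$. It is *undecodable* if, for every $w$, DE fails for all large $N$.

For the BEC, the next lemma corresponds to the saturation theorem and converse of [9]. We need it for all of $\mathcal X$, so we give a proof. It uses the standard comparison with a one-sided chain and a summation along the profile, as in [3], [4], [13].

**Lemma 9.** *If $\Delta E(c)>0$, then $c$ is decodable, and any $w>m/\Delta E(c)$ suffices. If $\Delta E(c)<0$, then $c$ is undecodable.*

*Proof.* For the first claim, put $c^{[i]}=c$ for all $i\ge0$. The iterates of this one-sided chain dominate those of every finite chain. They decrease in time and are nondecreasing in $i$. Their limit is a fixed profile of (7) with $x_i=v_i=\Delta_0$ for $i<0$. As $i\to\infty$, both $x_i$ and $v_i$ increase to a fixed point $x_\infty$ of $T_c$. Put $y_\infty=\rho(x_\infty)$.

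Sum increments along the profile. By (4), monotonicity, and $v_i\preceq c\boxdot\lambda(\bar y_i)$,
$$F(x_\infty)\ge\sum_i\langle y_{i-1},x_i-x_{i-1}\rangle,\qquad G_c(y_\infty)\ge\sum_i\langle v_{i-1},\bar y_i-\bar y_{i-1}\rangle.$$
Telescoping also gives
$$\langle x_\infty,y_\infty\rangle=\sum_i\langle v_i-v_{i-1},\bar y_i\rangle+\sum_i\langle v_{i-1},\bar y_i-\bar y_{i-1}\rangle .$$
All terms are nonnegative, and by (7) the first sum on the right equals $\sum_i\langle x_i-x_{i-1},y_i\rangle$. Moreover,
$$x_i-x_{i-1}=\frac{v_i-v_{i-w}}w\preceq\frac{\Delta_m-\Delta_0}w.$$
Combining these facts,
$$U(x_\infty,c)\le\sum_i\langle x_i-x_{i-1},y_i-y_{i-1}\rangle\le\frac1w\sum_iH(y_i-y_{i-1})\le\frac mw .$$
If $m/w<\Delta E(c)$, then $x_\infty=\Delta_0$, and DE succeeds.

For the second claim, consider the finite chain and define
$$U_N=\sum_{i=0}^{N+w-2}\big[\langle x_i,y_i\rangle-F(x_i)\big]-\sum_{i=0}^{N-1}G_c(\bar y_i).$$
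By (4), its derivative is $\sum_i\langle x_i-x_i^+,\rho'(x_i)\boxtimes\delta_i\rangle$. As in Lemma 5, $U_N$ does not increase along a monotone trajectory.

Let $x$ be a fixed point of $T_c$ with $U(x,c)<0$. The constant profile $x$ has a decreasing trajectory, and at this profile $U_N=NU(x,c)+O(w)$. For large $N$ the limit profile has $U_N<0$, so it is not identically $\Delta_0$. The trajectory from $\Delta_m$ dominates it. ∎

### C. Theorems on Mixtures and Thresholds

We have
$$s_\xi\boxdot s_\zeta=s_{\xi\zeta},\qquad s_\xi\boxtimes s_\zeta=s_{1-(1-\xi)(1-\zeta)}.$$
So on the channel $s_p$, both recursions preserve densities of the form $s_\xi$ and reduce to the binary recursions. Also, $U(s_\xi,s_p)$ is $m$ times the binary potential.

**Theorem 1.** *Under the standing assumption, every $c\in\mathcal X$ with $H(c)<m\epsilon_1$ has $\Delta E(c)>0$ and is decodable. If $m\ge2$, then $\epsilon_m^{\rm pot}>\epsilon_1$.*

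*Proof.* Let $p<\epsilon_1$. By Lemma 9 with $m=1$, the binary coupled recursion succeeds for large $w$ and all $N$. Hence $s_p$ is decodable for every $m$, and the second part of Lemma 9 gives $E(s_p)\ge0$. This bound covers all fixed points, including any that are not of the form $s_\xi$.

By Lemma 7, $E(s_{\epsilon_1})\ge0$, and $E(s_p)>0$ for $p<\epsilon_1$. Lemmas 8 and 9 now give the first claim.

Let $m\ge2$. By Lemma 8, either $E(c_{\epsilon_1})=\eta$ or $E(c_{\epsilon_1})>E(s_{\epsilon_1})\ge0$. In both cases $E(c_{\epsilon_1})>0$, so $\epsilon_m^{\rm pot}>\epsilon_1$. ∎

**Theorem 2.** *Let the standing assumption hold, let $m\ge2$, and let $\epsilon$ lie in the nonempty interval $(\epsilon_1,\epsilon_m^{\rm pot})$. For every sufficiently small $t>0$ there is $p<\epsilon_1$ such that $s_p$ and $c_\epsilon$ are decodable, while*
$$(1-t)s_p+tc_\epsilon$$
*is undecodable.*

*Proof.* The channel $c_\epsilon$ is decodable by Lemma 9, and every $s_p$ with $p<\epsilon_1$ is decodable by Theorem 1. Put
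$$b^{(t)}=(1-t)s_{\epsilon_1}+t\Delta_0,\qquad c^{(t)}=(1-t)s_{\epsilon_1}+tc_\epsilon .$$
It suffices to show that $E(c^{(t)})<0$ for small $t>0$. By continuity, $E$ then stays negative when $\epsilon_1$ is replaced by a slightly smaller $p$, and Lemma 9 applies.

The binary gap vanishes at $\epsilon_1$. Let $\xi_*$ be the smallest nontrivial binary fixed point at $\epsilon_1$ with zero potential. Define
$$g(\xi)=\frac{H(L(\rho(s_\xi)))}{L'(1)},$$
which is continuous and is positive for $\xi>0$.

We first improve the channel from $s_{\epsilon_1}$ to $b^{(t)}=s_{(1-t)\epsilon_1}$. We have $U(s_{\xi_*},b^{(t)})=t\epsilon_1g(\xi_*)$, which is below $\eta$ for small $t$. By Lemma 5, the iterates of $s_{\xi_*}$ under this channel decrease to a nontrivial fixed point $s_{\xi_t}$, with
$$\xi_t\le\xi_*,\qquad U(s_{\xi_t},b^{(t)})\le t\epsilon_1g(\xi_*).$$
Any limit point of $\xi_t$ as $t\downarrow0$ is a binary fixed point at $\epsilon_1$, and it is nontrivial by Lemma 4. Its potential is nonpositive, hence zero. The choice of $\xi_*$ therefore gives $\xi_t\to\xi_*$.

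We now degrade the channel from $b^{(t)}$ to $c^{(t)}=b^{(t)}+t(c_\epsilon-\Delta_0)$. Then $T_{c^{(t)}}(s_{\xi_t})\succeq s_{\xi_t}$. Lemma 5 and the equality case of Lemma 3 give
$$E(c^{(t)})\le U(s_{\xi_t},c^{(t)})=U(s_{\xi_t},b^{(t)})-t\epsilon g(\xi_t)\le t\big[\epsilon_1g(\xi_*)-\epsilon g(\xi_t)\big].$$
The bracket tends to $(\epsilon_1-\epsilon)g(\xi_*)<0$. ∎

**Remark 1.** The undecodable mixture has less entropy than the decodable channel $c_\epsilon$. The proof reflects the fact that a small proportion of partly erased symbols acts, to first order, only through its entropy. The advantage of such symbols in Lemma 3 arises when two partial erasures meet.

The three channels satisfy the strict inequalities $E>0$, $E>0$ and $E<0$. Hence no criterion that requires a fixed family of affine functions of the channel to be nonnegative can characterize decodability, even if boundary cases are ignored.

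**Theorem 3.** *Let the standing assumption hold and let $m\ge2$.*

1. *If $c$ has full support, no nontrivial fixed point is a local minimum of $U(\cdot,c)$. At every nontrivial fixed point attaining $\Delta E(c)$, the Hessian has index exactly $\lfloor m/2\rfloor$.*
2. *We have $\epsilon_m^{\rm bas}<\epsilon_m^{\rm pot}$. More precisely, there is $\epsilon'<\epsilon_m^{\rm pot}$ such that $\Delta E^{\rm bas}(c_\epsilon)<0$ for all $\epsilon\ge\epsilon'$.*

*Proof of Claim 1.* Let $x$ be a nontrivial fixed point and $y=\rho(x)$. By Lemma 6, $x$ is an interior point of $\mathcal X$. On $\mathcal D$ define
$$A\delta=c\boxdot\lambda'(y)\boxdot\delta,\qquad B\delta=\rho'(x)\boxtimes\delta. \tag{8}$$
The Jacobian of $T_c$ at $x$ is $J=AB$. By Lemmas 1 and 6, the last column of $A$ and the last row of $B$ are positive, so all entries of $J$ are positive. Let $\theta$ be its Perron eigenvalue and $\pi$ a corresponding eigenvector with positive coordinates.

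For $t\in[0,1]$ put
$$Q_t(\delta,\delta')=\langle\delta-tJ\delta,B\delta'\rangle .$$
These forms are symmetric by Lemma 1, and $J$ is self-adjoint for $Q_0$. By (5), $Q_1$ is the Hessian of $U$ at $x$. By Lemma 2, $Q_0$ is nondegenerate and has index $\lfloor m/2\rfloor$.

Lemma 1 gives $Q_0(\pi,\pi)>0$. Let $W$ be the $Q_0$-orthogonal complement of $\pi$. Then $Q_0|_W$ is nondegenerate of index $\lfloor m/2\rfloor$. The space $W$ is $J$-invariant and is $Q_t$-orthogonal to $\pi$ for every $t$. By Perron's theorem, all eigenvalues of $J|_W$ have modulus less than $\theta$. Also,
$$Q_1(\pi,\pi)=(1-\theta)Q_0(\pi,\pi).$$

Suppose that $\theta\le1$. Then $I-tJ$ is invertible on $W$ for all $t\in[0,1]$. So $Q_t|_W$ stays nondegenerate, and its index is constant. Since $Q_1(\pi,\pi)\ge0$, the Hessian has index $\lfloor m/2\rfloor\ge1$.

Suppose that $\theta>1$. Then $Q_1(\pi,\pi)<0$, so again $x$ is not a local minimum. For small $\tau>0$, the density $x+\tau\pi$ has smaller potential than $x$ and satisfies $T_c(x+\tau\pi)\succeq x+\tau\pi$. Lemma 5 yields a fixed point above $x$ with smaller potential. So $x$ does not attain $\Delta E(c)$.

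*Proof of Claim 2.* Write $\epsilon_*=\epsilon_m^{\rm pot}$. Let $x^*$ be a nontrivial fixed point at $\epsilon_*$ with zero potential. Choose $\epsilon_0<\epsilon_*$ so close to $\epsilon_*$ that $U(x^*,c_{\epsilon_0})<\eta$. By Lemma 5, there is a nontrivial fixed point $x^\circ\preceq x^*$ at $\epsilon_0$. Then
$$x^*-x^\circ\succeq(c_{\epsilon_*}-c_{\epsilon_0})\boxdot\lambda(\rho(x^*)).$$
The density $\lambda(\rho(x^*))$ has full support, because $\rho(x^*)$ does. By Lemma 1, all coordinates of the right side are positive.

Thus every $x$ near $x^*$ satisfies $x\succeq x^\circ$. For every $\epsilon\ge\epsilon_0$, the iterates of such an $x$ stay above $x^\circ$ and cannot converge to $\Delta_0$. By Claim 1, one such $x$ has $U(x,c_{\epsilon_*})<0$. Since $U(x,c_\epsilon)$ is continuous and nonincreasing in $\epsilon$, it is negative for all $\epsilon\ge\epsilon'$, for some $\epsilon'\in[\epsilon_0,\epsilon_*)$. ∎

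**Remark 2.** For $m=1$, every $x$ is comparable with $T_c(x)$, and Lemma 5 shows that the two gaps are equal. Under the standing assumption, the two thresholds therefore agree if and only if $m=1$. By Lemma 9, the threshold of the coupled system is always $\epsilon_m^{\rm pot}$.

The last theorem shows that the difference can be large. Its proof is in Appendix B.

**Theorem 4.** *Let $d$ be a sufficiently large integer and $m=d^3$. Consider the ensemble of design rate $1/2$ in which half of the VNs have degree $d$, the other half have degree $d^2-d$, and all CNs have degree $d^2$. Then*
$$\epsilon_m^{\rm bas}\le\frac6d,\qquad \epsilon_m^{\rm pot}>\frac12-\frac1{2d}.$$
*Let $h_n$ be the ensemble average of the conditional entropy, in bits, of a uniform codeword of $n$ symbols of the uncoupled ensemble sent over the BEC with $\epsilon=6/d$. Then*
$$\limsup_{n\to\infty}\frac{h_n}n\le2^{-m},\qquad\text{whereas}\qquad -L'(1)\,U(\Delta_d,c_\epsilon)\ge d^2 .$$

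The RS bound of [5], carried over to these ensembles, would assert that $\liminf h_n/n\ge-L'(1)U(x,c_\epsilon)$ for every density $x$. Theorem 4 refutes this. Since $d$ may be even, restricting to even check degrees does not restore it.

## V. Conclusion

The duality rule gives nonbinary ensembles a potential with the same form as the binary one, but the underlying entropy form is indefinite for $m\ge2$. For positive design rate and bounded degrees of at least three, we showed that the decodable channels form a nonconvex set and that the basin gap underestimates the coupled threshold on the BEC.

Theorems 2 and 3 do not estimate the size of these effects for a given ensemble. Degree-two VNs are not covered, since Lemma 4 can fail for them. Theorem 1 compares each $m$ with $m=1$, and it does not establish monotonicity in $m$.

## Appendix A: Uniqueness of the Potential Function

Definition 3 of [8] permits any symmetric invertible matrix with positive entries in place of $(\langle e_i,e_j\rangle)$, provided that the analogues of the right sides of (4) are gradients. This freedom only rescales the potential.

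**Proposition 1.** *Let $c$ have full support, and let $P$ be a symmetric bilinear form on $\mathcal D$. Suppose that $P(c\boxdot\lambda(y)-\Delta_0,\cdot)$ and $P(\rho(x)-\Delta_0,\cdot)$ are the differentials of functions of $y$ and of $x$ on $\mathcal X$. Then $P$ is a multiple of the entropy form.*

*Proof.* Define $A$ and $B$ by (8) at any interior $x$ and $y$. Second derivatives are symmetric, so $A$ and $B$ are self-adjoint for $P$.

By Lemma 2 with $z=\Delta_0$, we can write $P(\delta,\delta')=\langle M\delta,\delta'\rangle$. Since $A$ and $B$ are also self-adjoint for the entropy form, $M$ commutes with both.

By Lemma 1, each of $A$ and $B$ has distinct eigenvalues, so $M$ is a polynomial in each. Hence $M$ is both upper and lower triangular, and so it is diagonal. All entries of $A$ above the diagonal are nonzero, so a diagonal matrix commuting with $A$ is scalar. ∎

Every potential in the class of [8] is therefore a positive multiple of $U$ for $0<\epsilon<1$, and Theorem 3 applies to the threshold defined there.

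## Appendix B: Proof of Theorem 4

Put $k=d^2$ and $\epsilon=6/d$. Then $m=kd$, $L'(1)=k/2$, and a fraction $1/d$ of the edges meet a VN of degree $d$.

*1) The fixed-point threshold.* Consider the binary potential $U^{(1)}$ at $\xi\in(0,1)$, with channel erasure probability $p$. Put $\zeta=1-(1-\xi)^{k-1}$. Then
$$kU^{(1)}=1-(1-\zeta)\big(1+(k-1)\xi\big)-2pL(\zeta).$$
We have $(k-1)\xi\le-\ln(1-\zeta)$ and $L(\zeta)\le\zeta^d$. Hence
$$kU^{(1)}\ge\sum_{j\ge2}\frac{\zeta^j}{j(j-1)}-2p\zeta^d\ge\Big(1-\frac1d-2p\Big)\zeta^d .$$
This extends to $\xi=1$ by continuity. So $\epsilon_1\ge\frac12-\frac1{2d}$, and Theorem 1 gives the bound on $\epsilon_m^{\rm pot}$.

*2) The potential at $\Delta_d$.* A sum of independent uniform subspaces of total dimension $j$ can be coupled to contain the span of $j$ independent uniform vectors. For $j\le m$, the expected rank of these vectors is at least $j-2^{j-m}$. For $j\ge m$, they span $\mathbb F^m$ with probability at least $1-2^{m-j}$.

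Let $x=\Delta_d$ and $y=\rho(x)$. It follows that
$$m-d-1\le H(y)\le m-d,\qquad y_{m-d}\ge1-2^{-d},\qquad H(R(x))\ge m-1.$$
By (1),
$$\langle x,y\rangle-F(x)=H(y)-\Big(1-\frac1k\Big)H(R(x))\le1.$$
Codimension is subadditive under intersection. Keeping only the VNs of degree $d$ gives
$$\langle c_\epsilon,L(y)\rangle\ge\tfrac12\big(6d^2-d(d+1)\big).$$
Therefore
$$L'(1)U(x,c_\epsilon)\le\frac{d^2}2-\frac{5d^2-d}2\le-d^2.$$

*3) The density $\Delta_d$ lies outside the basin.* Put
$$a=\Big(1-\frac1{2d}\Big)\Delta_0+\frac1{2d}\Delta_{4d^2}.$$
We show that $T_{c_\epsilon}(x)\succeq a$ and $T_{c_\epsilon}(a)\succeq a$.

For either input density, a CN output has codimension at most $d$ with probability $1-e^{-\Omega(d)}$. For $x$ this was shown in Step 2. For $a$, the number of nonzero CN inputs is binomial with mean $(d^2-1)/(2d)$. By the Chernoff bound it is at least $d/3$ with probability $1-e^{-\Omega(d)}$. These inputs then have total dimension at least $4m/3$, so they span $\mathbb F^m$ with probability at least $1-2^{-m/3}$.

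By Chebyshev's inequality, the channel erases at least $5d^2$ bits with probability at least $1-6/d^2$. A union bound over the $d-1$ inputs now shows that, with probability $1-o(1)$, a VN of degree $d$ sends a subspace of dimension at least
$$5d^2-d(d-1)\ge4d^2.$$
For large $d$ this probability exceeds $1/2$, which proves both inequalities.

All iterates of $x$ therefore dominate $a$. This remains true at larger erasure probabilities, where $U(x,\cdot)$ also remains negative. Thus $\epsilon_m^{\rm bas}\le6/d$.

*4) The conditional entropy.* For a fixed code $\mathcal C$, the conditional entropy is $\mathbb E\dim(\mathcal C\cap\bigoplus_vK_v)$, where $K_v$ is the subspace erased at VN $v$. When all other erasures are fixed, this dimension equals a constant plus $\dim(V\cap K_v)$, for some subspace $V$.

By (3), the mean of the last term is at most $\epsilon\dim V$ on the BEC. On $s_\epsilon$ it equals $\epsilon\dim V$. Replacing the channel one symbol at a time shows that it suffices to bound the conditional entropy on $s_\epsilon$. On that channel, at most $7n/d$ symbols are erased with probability $1-o(1)$.

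The graph is a uniform matching of sockets and has $n/2$ CNs. The probability that some set of $j$ VNs, $1\le j\le7n/d$, has fewer than $2j$ neighbors is at most
$$\sum_j\binom nj\binom{n/2}{2j}\Big(\frac{4j}n\Big)^{dj}\le\sum_j\Big[4e^3\Big(\frac{4j}n\Big)^{d-3}\Big]^j\le\sum_j\Big(\frac jn\Big)^j=o(1),$$
where the second inequality holds for large $d$.

Fix a graph with this expansion and an erased set $\mathcal E$ with $|\mathcal E|\le7n/d$. Over the random labels, a word with support $S\subseteq\mathcal E$ satisfies each neighboring CN with probability at most $1/(2^m-1)$, independently across CNs. The expected number of codewords supported in $\mathcal E$ is therefore at most
$$\sum_{S\subseteq\mathcal E}(2^m-1)^{|S|-2|S|}=\Big(1+\frac1{2^m-1}\Big)^{|\mathcal E|}.$$
The excluded graphs and erasure patterns contribute $o(n)$ to $h_n$. By Jensen's inequality, for large $d$,
$$\limsup_{n\to\infty}\frac{h_n}n\le\frac7d\log_2\Big(1+\frac1{2^m-1}\Big)\le2^{-m}.$$
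This completes the proof. ∎
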